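# Tuning-free Heavy-tailed Linear Bandit with Optimal Regret

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear bandit algorithms for heavy-tailed rewards are usually tuned to a known bound $\sigma^{1+\delta}$ on the $(1+\delta)$-th moment of the error, although neither $\delta$ nor $\sigma$ can be read reliably from data. We show that no such knowledge is needed in the stochastic-context model of Kang and Kim [2023]. Our algorithm has a single input, the confidence level $\phi$. For every fixed $\delta\in(0,1]$, the leading term of its regret is
$$O\Big(\sigma\gamma^{-1/2}\big(p^{-1}\log(K/\phi)\big)^{\frac{\delta}{1+\delta}}\,T^{\frac1{1+\delta}}\Big),$$
where $K$ is the number of arms, $T$ is the horizon, and $p$ and $\gamma$ are the probability and eigenvalue parameters of the model. This removes the factor $(\log dT)^{\delta/(1+\delta)}$ from the bound of Kang and Kim and gains a further factor $\sqrt{d/\gamma}/p\ge d$, where $d$ is the dimension. We also prove a lower bound for algorithms that adapt to $\sigma$. For $\phi\le1/K$, it matches the leading term in $T,\sigma,\gamma,p$ and $\phi$ simultaneously, with no logarithmic gap.

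## 1 INTRODUCTION

In a linear bandit, an agent repeatedly sees a context, chooses an arm, and receives a reward whose mean is linear in the context. Rewards such as asset returns or insurance losses may have infinite variance. The standard model for them assumes only that the $(1+\delta)$-th moment of the error is at most $\sigma^{1+\delta}$.

Kang and Kim [2023] combined Huber regression with forced sampling and obtained regret $O(\sqrt d\,T^{\frac1{1+\delta}}(\log dT)^{\frac\delta{1+\delta}})$. They assume that each useful arm wins by a margin $h$ on a set of contexts with probability at least $p$ and second moment matrix at least $\gamma I$. Their algorithm must be tuned to $\delta,\sigma,h,p$ and $\gamma$. Their bound also hides the factor $\gamma^{-1}p^{-1-\delta/(1+\delta)}$, which matters because $\gamma\le 1/d$ always holds.

Under the same assumptions, we obtain a smaller leading term without using any of these five parameters, and we show that it is optimal among algorithms that adapt to $\sigma$. The method fits a family of weighted least squares estimators, indexed by an effective sample size. One member has the optimal error, but its identity is unknown, and without $\sigma$ there are no confidence intervals with which to find it. We therefore compare the corresponding greedy policies by playing them. The length of each comparison is computed from the contexts alone, in such a way that its cost is affordable for every $\sigma$ and $\delta$.

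Section 2 describes the model, Section 3 reviews earlier work, and Section 4 collects the tools and assumptions. Section 5 gives the algorithm and its regret bound. Section 6 proves the lower bound.

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms with unknown parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$. Let $\mathcal H_t$ be the history of contexts, actions and rewards through round $t$. In round $t$ the agent sees $X_t$, pulls an arm $a(t)$, and observes $y_t=y_{a(t),t}$, where
$$y_{i,t}=X_t^T\beta_i+\epsilon_{i,t}.\tag{1}$$
With $\mathcal F_{t-1}$ generated by $\mathcal H_{t-1}$ and $X_t$, the errors satisfy
$$\mathbb E[\epsilon_{i,t}\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\epsilon_{i,t}|^{1+\delta}\mid\mathcal F_{t-1}]\le\sigma^{1+\delta}\tag{2}$$
for some $\delta\in(0,1]$ and $\sigma>0$. Their law may depend on the arm, the context and the past. The regret is $R(T)=\sum_{t\le T}r_t$, where $r_t=\max_iX_t^T\beta_i-X_t^T\beta_{a(t)}$.

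A *policy* is a map $\pi$ from contexts to arms. Its expected regret on a fresh context $X$ is
$$\rho(\pi)=\mathbb E_X\big[\max_iX^T\beta_i-X^T\beta_{\pi(X)}\big].$$

**Notations** For a confidence level $\phi\in(0,1)$, put
$$\theta=\frac\delta{1+\delta}\in(0,\tfrac12],\qquad L=\lceil\log(4K/\phi)\rceil\ge3,\qquad k=4L-1.$$
For a random variable $Z$, let $\|Z\|_{(L)}=(\mathbb E|Z|^L)^{1/L}$. We write $[n]=\{1,\dots,n\}$ and $a\vee b=\max\{a,b\}$. The median over $b\in[k]$ is $\operatorname{med}_b$; it satisfies $|\operatorname{med}_b\xi_b|\le\operatorname{med}_b|\xi_b|$. The letter $C$ denotes absolute constants that may change from line to line. Ties are broken by a fixed measurable rule.

## 3 RELATED WORK

Table 1: Leading regret terms for model (1), with $\sigma=1$ and fixed $\delta,\phi$. Bounds for a shared parameter are applied in dimension $Kd$. The last two rows use Assumptions 3 and 4 below.

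| Algorithm | Regret divided by $T^{1/(1+\delta)}$ | Tuned to |
|---|---|---|
| Shao et al. [2018], Huang et al. [2023], Wang et al. [2025] | $Kd\cdot\text{polylog}$ | $\delta$, moment bound |
| Xue et al. [2020] | $\sqrt{Kd}\cdot\text{polylog}$ | $\delta$, moment bound, $T$ |
| Kang and Kim [2023] | $\sqrt d\,\gamma^{-1}p^{-1-\theta}(\log dKT)^\theta$ | $\delta,\sigma,h,p,\gamma$ |
| Theorem 3 | $\gamma^{-1/2}p^{-\theta}(\log K)^\theta$ | none |

Bubeck et al. [2013] introduced truncation and median of means to heavy-tailed bandits, and Medina and Yang [2016] carried both to linear rewards. The works in Table 1 reach the optimal power of $T$ when the tail parameters are known. Tajdini et al. [2025] improved the dependence on the dimension for a fixed action set, again with known parameters.

In the well-conditioned case $\gamma\asymp1/d$, $p\asymp1/K$, our coefficient is $\sqrt d\,(K\log K)^\theta$. That of Kang and Kim is $d^{3/2}K^{1+\theta}$ and that of Xue et al. is $\sqrt{Kd}$, each multiplied by a power of $\log T$. The bound of Xue et al. needs fewer assumptions and does not involve $\gamma$ or $p$, so it can be smaller at moderate horizons on ill-conditioned problems. Theorem 4 shows that the dependence on $\gamma$ and $p$ is unavoidable when adapting to $\sigma$.

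Adaptation has mainly been studied without contexts. Genalti et al. [2024] showed that the known-parameter rate is unattainable in general. Genalti and Metelli [2026] showed that the best worst-case rate with an unknown moment bound is $T^{(1+\delta)/(1+2\delta)}$, up to logarithms; see also Do and Nguyen [2026]. Sign conditions on truncated means restore the known-parameter rate [Huang et al., 2022, Genalti et al., 2024]. We impose nothing on the errors beyond (2).

Adaptation is also known to be possible in problems where the learner does not select its data. Tajdini et al. [2026] treat regression with i.i.d. samples. Zhao [2026] analyzes a parameter-free greedy median-of-means rule for bilateral trade with full feedback.

Several of our ingredients are borrowed. Goldenshluger and Zeevi [2013] and Bastani and Bayati [2020] showed that a roughly correct policy supplies well-conditioned data for each useful arm. Medians of blockwise regressions appear in Minsker [2015] and Hsu and Sabato [2016]. Our weights solve a constrained E-optimal design problem. Pairwise median-of-means comparisons appear, for a given sample, in Lugosi and Mendelson [2020]. The lower bound hides rare large rewards behind a benign instance, as do Hadiji and Stoltz [2020] and Genalti et al. [2024].

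## 4 PRELIMINARIES

We use two published inequalities.

**Theorem 1** (von Bahr and Esseen [1965])**.** *If $D_1,\dots,D_n$ are martingale differences and $1\le r\le2$, then $\mathbb E|\sum_tD_t|^r\le2\sum_t\mathbb E|D_t|^r$.*

**Theorem 2** (matrix Chernoff bound, Tropp [2012])**.** *Let $Y_t$ be finitely many independent positive semidefinite $d\times d$ matrices with $\lambda_{\max}(Y_t)\le1$, and let $\mu=\lambda_{\min}(\sum_t\mathbb EY_t)$. Then $\mathbb P(\lambda_{\min}(\sum_tY_t)\le\mu/2)\le de^{-\mu/8}$.*

Our assumptions are those of Theorem 3 of Kang and Kim [2023].

**Assumption 1.** *Each $X_t\in\mathcal X$ has law $P_{\mathcal X}$ and is independent of $\mathcal H_{t-1}$. Rewards follow (1) and (2).*

**Assumption 2.** *$\|x\|_2\le1$ for all $x\in\mathcal X$, and $\|\beta_i\|_2\le1$ for all $i$.*

**Assumption 3.** *There are $h,p>0$ and a partition of $[K]$ into $K_{opt}$ and $K_{sub}$ as follows. If $i\in K_{sub}$, then $x^T\beta_i<\max_{j\ne i}x^T\beta_j-h$ on $\mathcal X$. If $i\in K_{opt}$, then the set $U_i=\{x\in\mathcal X:x^T\beta_i>\max_{j\ne i}x^T\beta_j+h\}$ has probability at least $p$.*

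**Assumption 4.** *For some $\gamma>0$, $\lambda_{\min}(\mathbb E[XX^T\mid X\in U_i])\ge\gamma$ for all $i\in K_{opt}$.*

These imply that every best arm lies in $K_{opt}$, and that $h\le2$, $\gamma\le1/d$ and $p\le1/|K_{opt}|$.

The next lemma controls a median in $L$-th moment. Moments can be added over time by the triangle inequality, which is how we avoid a factor $\log T$.

**Lemma 1** (Median bound)**.** *Let $\xi_1,\dots,\xi_k$ be adapted to a filtration $(\mathcal G_b)$, with $\mathbb E[|\xi_b|\mid\mathcal G_{b-1}]\le s$ for a constant $s>0$. Then $M=\operatorname{med}_b|\xi_b|$ satisfies $\mathbb P(M>4sz)\le z^{-2L}$ for all $z>0$. The maximum of at most $K$ such medians has $\|\cdot\|_{(L)}$-norm at most $11s$.*

*Proof.* If $M>4sz$, then $|\xi_b|>4sz$ on some set of $2L$ indices. For a fixed set, this has probability at most $(4z)^{-2L}$ by repeated use of the conditional Markov inequality. There are at most $2^k\le4^{2L}$ sets, which proves the tail bound. It follows that $\mathbb E(M/4s)^L\le1+\int_1^\infty u^{-2}du=2$. The norm of the maximum is thus at most $4s(2K)^{1/L}\le4es\le11s$. □

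## 5 PROPOSED ESTIMATOR AND ALGORITHM

The algorithm works in *stages*. A stage of size $n$ starts with $k$ blocks of sampling. Let $S_{i,b}$ be the set of rounds of block $b$ in which arm $i$ is pulled, and let $\mathcal N_n$ be the set of powers of two in $[\sqrt n,n]$. For $N\in\mathcal N_n$, solve the semidefinite program
$$\lambda_{i,b}(N)=\max\Big\{\lambda_{\min}\Big(\sum_{t\in S_{i,b}}c_tX_tX_t^T\Big):\ 0\le c_t\le1,\ \sum_{t\in S_{i,b}}c_t\le N\Big\}.\tag{3}$$
The value is positive exactly when the contexts in $S_{i,b}$ span $\mathbb R^d$. In that case, use the maximizing weights to define
$$V=\sum_{t\in S_{i,b}}c_tX_tX_t^T,\qquad \hat\beta_{i,b,N}=V^{-1}\sum_{t\in S_{i,b}}c_tX_ty_t.$$
Otherwise set $\hat\beta_{i,b,N}=0$. Let $\mathcal D$ be the set of arms whose contexts span $\mathbb R^d$ in every block. If $\mathcal D\neq\emptyset$, define
$$\hat\mu_{i,N}(x)=\operatorname{med}_b\,x^T\hat\beta_{i,b,N},\qquad \pi_N(x)=\arg\max_{i\in\mathcal D}\hat\mu_{i,N}(x),\qquad \hat v(x)=\max_{i\in\mathcal D}\hat\mu_{i,n}(x),$$
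$$\lambda(N)=\min_{i\in\mathcal D,\,b\in[k]}\lambda_{i,b}(N),\qquad \tau_N=\big\lceil\sqrt{N\lambda(N)}\big\rceil.$$
Assumption 2 gives $\lambda(N)\le N$, and halving the weights in (3) gives $\lambda(2N)\le2\lambda(N)$. Hence
$$\tau_N\le N,\qquad \tau_{2N}\le2\tau_N.\tag{4}$$

**Algorithm 1** Playoff bandit

**Input:** $\phi$.

For cycles $m=1,2,\dots$, and within cycle $m$ for stages $j=m,\dots,3m$, put $n=2^j$ and do the following.

1. *Sampling.* Run $k$ blocks. If $j=m$, each block pulls every arm $n$ times in a fixed order (forced sampling). Otherwise each block plays the current policy $\pi$ for $n$ rounds.
2. *Fitting.* Compute the quantities above from these $k$ blocks only. If $\mathcal D=\emptyset$, set $\pi\equiv1$ and end the stage. Otherwise set $\pi=\pi_N$ for the smallest $N\in\mathcal N_n$.
3. *Matches.* For each remaining $N\in\mathcal N_n$ in increasing order, play each of $\pi$ and $\pi_N$ for $k$ blocks of $\tau_N$ rounds. Score each policy by the median of its $k$ block averages of $y_t-\hat v(X_t)$. Let $\pi$ be the policy with the higher score.

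We will see that $\rho(\pi_N)$ is at most of order $\sigma N^{1/2-\theta}/\sqrt{\lambda(N)}$. At $N\approx pn$ this is $\sigma\gamma^{-1/2}(pn)^{-\theta}$. For ordinary least squares, $N=n$, it only guarantees $\sigma(\gamma p)^{-1/2}n^{-\theta}$. The match length $\tau_N$ cancels the factor $1/\sqrt{\lambda(N)}$, so a block of any candidate costs order $\sigma N^{1-\theta}$, whatever the true parameters are.

**Theorem 3.** *Suppose Assumptions 1–4 hold, and let*
$$B=\frac{48(\sigma\vee1)}h\sqrt{\frac d{\gamma p}},\qquad n_0=\max\Big\{\frac{24(L+\log d)}{\gamma p},\ \Big(\frac{2B}\theta\Big)^{2/\theta}\Big\}.$$
*For every $T\ge1$, with probability at least $1-\phi$, Algorithm 1 satisfies*
$$R(T)\le C\sigma\Big(\frac1{\sqrt\gamma}+\frac1\delta\Big)\Big(\frac Lp\Big)^{\frac\delta{1+\delta}}T^{\frac1{1+\delta}}+CL\big(KT^{1/3}+n_0^3\big).$$

Since the algorithm uses none of $\delta,\sigma,h,p,\gamma$, the bound may be minimized over all values for which the assumptions hold. The second term is of lower order for every $\delta$, because $1/(1+\delta)\ge1/2$.

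We prove the theorem through four lemmas, starting with the error of a single block.

**Lemma 2** (Block estimator bound)**.** *Let $\mathbb E_b$ denote expectation given the history before sampling block $b$. For all $i$, $N$ and $x\in\mathbb R^d$,*
$$\mathbb E_b\Big[\sqrt{\lambda_{i,b}(N)}\,|x^T(\hat\beta_{i,b,N}-\beta_i)|\Big]\le2\sigma N^{1/2-\theta}\|x\|_2,\tag{5}$$
$$\mathbb E_b\Big[\sqrt{\lambda_{i,b}(N)}\,\|\hat\beta_{i,b,N}-\beta_i\|_2\Big]\le3\sigma\sqrt d\,N^{1/2-\theta}.\tag{6}$$

*Proof.* Condition also on all contexts of the block. This fixes the actions and the weights. The errors remain martingale differences obeying the moment bound in (2), because later contexts are independent of the history.

We may assume $\lambda_{i,b}(N)>0$. Then $x^T(\hat\beta_{i,b,N}-\beta_i)=\sum_tw_t\epsilon_{i,t}$, where $w_t=\sqrt{c_t}\,z_t$ and $z_t=\sqrt{c_t}\,x^TV^{-1}X_t$. We have $\|z\|_2^2=x^TV^{-1}x\le\|x\|_2^2/\lambda_{i,b}(N)$. Since $\frac1{1+\delta}=(\frac12-\theta)+\frac12$, Hölder's inequality and the constraints in (3) give
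$$\|w\|_{1+\delta}\le\|\sqrt c\,\|_{1/(1/2-\theta)}\,\|z\|_2\le N^{1/2-\theta}\|z\|_2.$$
By Theorem 1, the conditional mean of $|\sum_tw_t\epsilon_{i,t}|$ is at most $2\sigma\|w\|_{1+\delta}$. This proves (5).

For (6), apply (5) to an independent standard Gaussian vector $g$. Then use $\|v\|_2=\sqrt{\pi/2}\,\mathbb E|g^Tv|$ and $\mathbb E\|g\|_2\le\sqrt d$. □

Call a policy *safe* if it takes values in $K_{opt}$ and equals $i$ on $U_i$ for each $i\in K_{opt}$. Call a stage of size $n$ *good* if both of the following hold.

- **(a)** $K_{opt}\subseteq\mathcal D$, and $\lambda(N)\ge\frac\gamma4\min\{N,2pn\}$ for all $N\in\mathcal N_n$.
- **(b)** $|\hat\mu_{i,N}(x)-x^T\beta_i|\le\min\{h/2,\sigma\}$ for all $i\in\mathcal D$, $N\in\mathcal N_n$ and $x\in\mathcal X$.

Goodness is determined before the matches begin. By Assumption 3, all candidates $\pi_N$ of a good stage are safe. So the policy that a good stage passes on is safe, whoever wins the matches.

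**Lemma 3** (Eigenvalue bound)**.** *If a stage uses forced sampling or samples with a safe policy, then (a) fails with conditional probability at most $kK(d+1)e^{-\gamma pn/8}$.*

*Proof.* Let $I=[K]$ under forced sampling and $I=K_{opt}$ otherwise. Arms outside $I$ are not pulled during sampling, so they are not in $\mathcal D$.

Fix $i\in I$ and a block. There are $n$ prescribed rounds in which arm $i$ is pulled whenever $X_t\in U$. Here $U=U_i$ under a safe policy, and $U$ is any fixed one of the sets in Assumption 3 under forced sampling. Let $p_U=P_{\mathcal X}(U)\ge p$.

Apply the scalar Chernoff bound, and Theorem 2 with $Y_t=X_tX_t^T\mathbb 1_U(X_t)$. Except with probability $e^{-p_Un/3}+de^{-\gamma p_Un/8}$, at most $2p_Un$ of these rounds have $X_t\in U$, and $\lambda_{\min}(\sum_tY_t)\ge\gamma p_Un/2$. Give those rounds the weight $\min\{1,N/(2p_Un)\}$ and all others the weight zero. These weights are feasible in (3), so $\lambda_{i,b}(N)\ge\frac\gamma4\min\{N,2p_Un\}$ for every $N$. A union bound over arms and blocks finishes the proof. □

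**Lemma 4** (All late stages are good)**.** *Let $m_0=\lceil\log_2n_0\rceil$. With probability at least $1-\phi/2$, every stage of every cycle $m\ge m_0$ is good.*

*Proof.* The first bad stage of a cycle uses forced sampling or a safe policy. It therefore suffices to sum, over stages, the bound of Lemma 3 and the probability that (a) holds while (b) fails. For each $u\ge0$, at most $u+1$ of the stages in question have size $2^{m_0+u}$.

Put $y=\gamma pn_0/8\ge3L+\log d$. The bounds from Lemma 3 sum to at most
$$kK(d+1)\sum_{u\ge0}(u+1)e^{-y2^u}\le4kK(d+1)e^{-y}\le32LKe^{-3L}\le Ke^{-L}\le\phi/4.$$

Next let $M_{i,N}=\operatorname{med}_b\sqrt{\lambda_{i,b}(N)}\,\|\hat\beta_{i,b,N}-\beta_i\|_2$. Under (a) we have $\lambda(N)\ge\gamma pN/4$, so the error in (b) is at most $2M_{i,N}/\sqrt{\gamma pN}$ for every $x$. Also $\min\{h/2,\sigma\}\ge h\sigma/(2(\sigma\vee1))$. Thus, if (a) holds and (b) fails, some $i$ and $N$ satisfy
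$$M_{i,N}>12\sigma\sqrt d\,N^{1/2-\theta}\cdot N^\theta/B.$$
By (6) and Lemma 1, this has probability at most
$$K\sum_{N\in\mathcal N_n}(BN^{-\theta})^{2L}\le K\theta^{-1}(Bn^{-\theta/2})^{2L},$$
where we used $1-2^{-z}\ge z/2$ for $z\in[0,1]$. Since $Bn_0^{-\theta/2}\le\theta/2$, the sum over stages is at most
$$K\theta^{-1}(\theta/2)^{2L}\sum_{u\ge0}(u+1)2^{-L\theta u}\le K\theta^{2L-3}4^{-L}\le\phi/4.\qquad\square$$

The next lemma shows that the matches are cheap and that their winner inherits the guarantee of the unknown candidate $N\approx pn$. Let $\chi_N$ be the current policy after match $N$, with $\chi_N=\pi_N$ for the smallest $N$. We charge a stage with its matches and with the next $2kn$ sampling rounds:
$$\Psi=k\sum_{N>\min\mathcal N_n}\tau_N\big(\rho(\pi_N)+\rho(\chi_{N/2})\big)+2kn\,\rho(\chi_n).$$
Here and below, sums over $N$ range over $\mathcal N_n$.

**Lemma 5** (Cost of a stage)**.** *Let $\Gamma=\sigma(\gamma^{-1/2}+\delta^{-1})p^{-\theta}$. Consider a stage of size $n\ge n_0$, and let $G$ be the event that it is good. Then $\|\mathbb 1_G\Psi\|_{(L)}\le C\Gamma kn^{1-\theta}$.*

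*Proof.* Write $\|Z\|$ for $\|\mathbb 1_GZ\|_{(L)}$.

*Step 1: the candidates.* On $G$ the best arm at $x$ belongs to $\mathcal D$. So the regret of $\pi_N$ at $x$ is at most $2\max_{i\in\mathcal D}|\hat\mu_{i,N}(x)-x^T\beta_i|$. After multiplication by $\sqrt{\lambda(N)}$, it is at most
$$2\max_{i\in[K]}\operatorname{med}_b\sqrt{\lambda_{i,b}(N)}\,|x^T(\hat\beta_{i,b,N}-\beta_i)|.$$
Apply (5) and Lemma 1 for each $x$, and integrate over $x$ by Minkowski's inequality. This gives
$$\big\|\sqrt{\lambda(N)}\,\rho(\pi_N)\big\|\le44\sigma N^{1/2-\theta}.\tag{7}$$

*Step 2: the scores.* Each contestant $\pi$ is one of the candidates. Put $f_\pi(x)=x^T\beta_{\pi(x)}-\hat v(x)$. On $G$, the regret of $\pi$ at any $x$ is at most $2\sigma$, and $|\hat v(x)-\max_ix^T\beta_i|\le\sigma$. Hence $|f_\pi|\le3\sigma$.

While $\pi$ is played, $y_t-\hat v(X_t)=f_\pi(X_t)+\epsilon_{a(t),t}$. By the variance bound for the first term and Theorem 1 for the second, a block average deviates from $\mathbb E_Xf_\pi(X)$ by at most
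$$3\sigma\tau_N^{-1/2}+2\sigma\tau_N^{-\theta}\le5\sigma\tau_N^{-\theta}$$
in conditional mean absolute value.

Let $W_N$ be the sum of the absolute deviations of the two scores in match $N$ from their targets $\mathbb E_Xf_\pi(X)$. Set $W_N=0$ for the smallest $N$. Both $G$ and $\tau_N$ are determined before the match. So Lemma 1 applies to the block deviations multiplied by $\mathbb 1_G\tau_N^\theta$, and
$$\|\tau_N^\theta W_N\|\le110\sigma.\tag{8}$$
The quantity $\mathbb E_Xf_\pi(X)+\rho(\pi)$ does not depend on $\pi$. Therefore
$$\rho(\chi_N)\le\rho(\pi_N)+W_N,\qquad \rho(\chi_N)\le\rho(\chi_{N/2})+W_N,\tag{9}$$
where the first inequality holds for all $N$ and the second for all but the smallest.

*Step 3: the cost of the matches.* On $G$ we have $\sqrt{N\lambda(N)}\ge\sqrt{\gamma pn}/2\ge1$, so $\tau_N\le2\sqrt{N\lambda(N)}$. By (7), (8) and (4),
$$\|\tau_N\rho(\pi_N)\|\le88\sigma N^{1-\theta},\qquad\|\tau_NW_N\|\le110\sigma N^{1-\theta}.$$
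By (4) and (9), $\tau_N\rho(\chi_{N/2})\le2\tau_{N/2}(\rho(\pi_{N/2})+W_{N/2})$. The first term of $\Psi$ thus has norm at most $Ck\sigma\sum_NN^{1-\theta}\le Ck\sigma n^{1-\theta}$.

*Step 4: the winner.* Let $N_*$ be the largest power of two not exceeding $pn$. Since $n\ge(2B)^4\ge4/p^2$, we have $N_*>pn/2\ge\sqrt n$, and so $N_*\in\mathcal N_n$. Iterating (9) gives
$$\rho(\chi_n)\le\rho(\pi_{N_*})+\sum_{N\ge N_*}W_N.$$
On $G$, every $N=2^uN_*\in\mathcal N_n$ with $u\ge0$ satisfies $\lambda(N)\ge\gamma N_*/4$, and hence $\tau_N\ge2^{u/2}N_*\sqrt\gamma/2$. Now (7) and (8) yield
$$\|\rho(\chi_n)\|\le\frac{88\sigma}{\sqrt\gamma}N_*^{-\theta}+\frac{110\sigma}{1-2^{-\theta/2}}\Big(\frac2{N_*\sqrt\gamma}\Big)^\theta\le C\sigma\Big(\gamma^{-1/2}+\frac{\gamma^{-\theta/2}}\theta\Big)(pn)^{-\theta}.$$
Bernoulli's inequality gives $\gamma^{-\theta/2}\le1+\theta\gamma^{-1/2}$, and $1/\theta\le2/\delta$. So $\|\rho(\chi_n)\|\le C\Gamma n^{-\theta}$. Together with Step 3, this proves the lemma. □

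*Proof of Theorem 3.* Let $\bar r_t=\mathbb E[r_t\mid\mathcal H_{t-1}]$, which is $\rho$ of the policy used in round $t$. Since $r_t\in[0,2]$,
$$\mathbb E[e^{r_t/2}\mid\mathcal H_{t-1}]\le1+(e-1)\bar r_t/2\le e^{\bar r_t}.$$
By Markov's inequality, $R(T)\le2\sum_{t\le T}\bar r_t+2L$ with probability at least $1-e^{-L}$.

Let $\bar m$ be the least $m\ge1$ with $k8^m>T$. Cycle $m$ lasts at least $k8^m$ rounds, so only cycles $m\le\bar m$ meet $[T]$. Also $2^{\bar m}\le2T^{1/3}$. We split the rounds into three groups.

(i) *Forced rounds.* There are at most $\sum_{m\le\bar m}kK2^m\le4kKT^{1/3}$ of them.

(ii) *Other rounds of cycles $m<m_0$.* By (4), a stage of size $n$ has at most $5kn$ unforced rounds. This group therefore has at most $Ck8^{m_0-1}\le Ckn_0^3$ rounds.

(iii) *All remaining rounds.* Each is counted in the charge $\Psi_{m,j}$ of some stage $j$ of a cycle $m\ge m_0$, and it comes after that stage's sampling. So only the deterministic set
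$$J=\{(m,j):m_0\le m\le\bar m,\ m\le j\le3m,\ k2^j\le T\}$$
matters. Let $G_{m,j}$ be the event that stage $(m,j)$ is good. On the event of Lemma 4, the group contributes at most $Z=\sum_J\mathbb 1_{G_{m,j}}\Psi_{m,j}$. By Lemma 5 and $1-\theta\ge1/2$,
$$\|Z\|_{(L)}\le C\Gamma k^\theta\sum_J(k2^j)^{1-\theta}\le C\Gamma k^\theta\Big(T^{1-\theta}+\sum_{m<\bar m}(k8^m)^{1-\theta}\Big)\le C\Gamma L^\theta T^{1-\theta}.$$
By Markov's inequality, $Z\le e\|Z\|_{(L)}$ with probability at least $1-e^{-L}$.

Each round in (i) and (ii) contributes at most $2$. Adding the three groups gives the stated bound. The total failure probability is at most $\phi/2+2e^{-L}\le\phi$. □

**Remark.** The restarts are needed only because $n_0$ is unknown. If a bound $\bar n\ge n_0$ is available, run the single cycle $m=\lceil\log_2\bar n\rceil$ with $j$ unbounded. The same proof then replaces the second term of Theorem 3 by $CKL\bar n$, which does not depend on $T$.

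## 6 LOWER BOUND

Fix $d,K\ge2$, $\delta\in(0,1]$, $h\le1/8$, $p\le1/32$, $\gamma\le1/(16d)$ and $\phi\le1/8$. Fix any algorithm. It may be randomized and may know these values and $T$. Let $Q_T(\sigma)$ be the least $Q$ such that $\mathbb P(R(T)>Q)\le\phi$ on every instance satisfying Assumptions 1–4 with scale $\sigma$. In particular, $Q_T(0)$ refers to noiseless instances.

**Theorem 4.** *Let $\sigma>0$, $\Lambda=\log\frac1{2\phi}$, $\Gamma_0=\sigma\gamma^{-1/2}(\Lambda/p)^\theta$ and $A=Q_T(0)/T^{1-\theta}$. If $T\ge(\Gamma_0/\min\{h,\sigma\})^{1/\theta}$, then*
$$Q_T(\sigma)\ge\frac1{256}\min\big\{\Gamma_0,\ \sigma^{1+\delta}(\Lambda/A)^\delta\big\}\,T^{\frac1{1+\delta}},\tag{10}$$
*where $\Lambda/0=\infty$. Consequently, if there are constants $\kappa,\kappa'$ with $\limsup_TQ_T(\sigma)/T^{\frac1{1+\delta}}\le\kappa\sigma+\kappa'$ for all $\sigma>0$, then*
$$\kappa\ge\frac1{256\sqrt\gamma}\Big(\frac\Lambda p\Big)^{\frac\delta{1+\delta}}.$$

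*Proof.* Let $u$ be $1/64$ times the minimum in (10), and put $\Delta=uT^{-\theta}\le\min\{h,\sigma\}/64$. If $A\ge u/4$, then (10) follows from $Q_T(\sigma)\ge Q_T(0)$. So assume $A<u/4$.

*Two instances.* Let $e_1,e_2$ be the first two coordinate vectors. With probability $1-2p$ the context is $e_2$. With probability $2p$ it is
$$(\zeta_1/2,\sqrt\gamma\zeta_2,\dots,\sqrt\gamma\zeta_d),$$
where the $\zeta_l$ are independent uniform signs. Call the latter contexts *clear*. The instances $+$ and $-$ have parameters
$$\beta_1=e_1/2,\qquad\beta_2^\pm=-e_1/2\pm\Delta e_2,\qquad\beta_i=-e_2/2\quad(i\ge3).$$
All contexts and parameters have norm at most one.

At a clear context, the best arm is arm 1 or arm 2, according to $\zeta_1$. Its mean is at least $1/4-\Delta$ and all other means are at most $\sqrt\gamma/2<0.09$, so it wins by more than $h$. At $e_2$, arms 1 and 2 differ by $\Delta\le h$, and the other arms have mean $-1/2$. Thus $K_{opt}=\{1,2\}$. Each $U_i$ has probability $p$ and conditional second moment matrix $\operatorname{diag}(1/4,\gamma,\dots,\gamma)$. Assumptions 2–4 therefore hold in both instances.

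Instance $-$ is noiseless. In instance $+$, only arm 2 is noisy. At context $x$ it returns
$$x^T\beta_2^-+\frac{2\Delta x_2}{s(x)}\,\xi,\qquad\xi\sim\mathrm{Bernoulli}(s(x)),\qquad s(x)=\Big(\frac{4\Delta|x_2|}\sigma\Big)^{1/\theta}\le\frac12,$$
with a fresh $\xi$ in each round. The mean is $x^T\beta_2^+$. The error has $L^{1+\delta}$-norm at most $4\Delta|x_2|s(x)^{-\theta}=\sigma$, so (2) holds. When $\xi=0$, the reward equals that of instance $-$.

*Change of measure.* Let $E$ be the event that, among the first $T$ rounds, at most $16pT$ contexts are clear and arm 2 is pulled at $e_2$ at most $AT/u$ times. In instance $-$ each such pull costs $\Delta$, and $AT/u=Q_T(0)/\Delta$. Markov's inequality and the definition of $Q_T(0)$ give $\mathbb P_-(E)\ge1-\frac18-\phi\ge\frac34$.

On $E$, the two terms in the definition of $u$ give
$$\sum_{t\le T:\,a(t)=2}s(X_t)\le16p\Big(\frac{4u\sqrt\gamma}\sigma\Big)^{1/\theta}+\frac Au\Big(\frac{4u}\sigma\Big)^{1/\theta}\le\frac\Lambda{16}+\frac\Lambda4.$$
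Restrict instance $+$ to trajectories on which every observed $\xi$ is zero, and use $1-s\ge e^{-2s}$ for $s\le1/2$. We obtain
$$\mathbb P_+(E)\ge\mathbb E_-\Big[\mathbb 1_E\prod_{t\le T:\,a(t)=2}(1-s(X_t))\Big]\ge\frac34e^{-\Lambda}>\phi.$$
On $E$, at least $T/2$ contexts equal $e_2$, and arm 2 is pulled at fewer than $T/4$ of them. The regret in instance $+$ then exceeds $\Delta T/4=uT^{1-\theta}/4$. This proves (10).

For the last claim, $Q_T(0)\le Q_T(\sigma)$ for all $\sigma>0$ implies $\limsup_TA\le\kappa'$. Divide (10) by $\sigma T^{1-\theta}$, let $T\to\infty$, and then let $\sigma\to\infty$. □

When $\phi\le1/K$ we have $L\le5\Lambda$. The leading term of Theorem 3 is then within a factor $C(1+\sqrt\gamma/\delta)$ of this lower bound, and so is optimal for each fixed $\delta$. For larger $\phi$, the additional gap is $O((\log K)^\theta)$.

Theorem 4 also applies to algorithms tuned to $\sigma$. Treating $A\ge\sigma\Lambda^\theta$ and $A<\sigma\Lambda^\theta$ separately gives $Q_T(\sigma)\ge\sigma\Lambda^\theta T^{1-\theta}/256$ for every algorithm. So even full knowledge of the parameters cannot improve the dependence of our leading term on $T$, $\sigma$ or $\phi$.

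## 7 CONCLUSION

Under the assumptions of Kang and Kim [2023], a single algorithm attains regret of order $T^{1/(1+\delta)}$ for every moment order and noise scale, with no logarithm of $T$ and no explicit dimension factor in the leading term. Its coefficient $\sigma\gamma^{-1/2}(p^{-1}\log(K/\phi))^{\delta/(1+\delta)}$ is optimal among scale-adaptive algorithms when $\phi\le1/K$. We have not optimized the additive term $Ln_0^3$, which can be large, and the exact dependence on $\log K$ at constant confidence remains open.
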